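\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Partial stability of stochastic systems in the first approximation with application to a rotating rigid body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when Lyapunov exponents decide the stability in probability of an invariant set $\{y=0\}$ of a smooth It\^o system in the variables $(y,z)$. Let $y$ enter the $z$-equation at order $\kappa$. For a compactly supported ergodic stationary measure on the set, let $\lambda$ be the top normal exponent and $\chi$ the positive part of the top tangential exponent. We prove instability, for arbitrarily degenerate noise, if $\kappa\lambda>\chi$, or if $\lambda>0$ and the measure has a density. Suppose next that the noise vanishes on the set and is nondegenerate of order $|y|^\kappa$ in $z$, and that the flow on the set has hyperbolic chain recurrent dynamics in a compact trapping region, with one unstable direction on each chaotic piece. Then we obtain a criterion that leaves only cases of equality undecided. The threshold is $\lambda=0$ for Sinai--Ruelle--Bowen measures and $\lambda=\chi/\kappa$ for all other ergodic measures. Arbitrarily weak noise can therefore make the set asymptotically stable while normal exponents remain positive. The criterion is applied to the single-axis stabilization of a top.
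\end{abstract}

\section{Introduction}

In many mechanical problems only some of the coordinates have to stay small. The theory of such partial stability originates with Lyapunov and is set out in the books~\cite{RO,Vo}.

For It\^o systems, the paper by Zuyev and Vasylieva~\cite{ZV} treats partial stability as the stability of an invariant set $M=\{y=0\}$. It proposes sufficient conditions in terms of a Lyapunov function and applies them to rigid bodies driven by noise that vanishes on $M$. Control Lyapunov functions for this problem are studied in~\cite{ZV2}. These works leave open how to tell from the equations themselves whether $M$ is stable.

The classical tool for this question is linearization. For equilibria, theorems on stability and instability in the first approximation are given by Khasminskii~\cite[Chapter~7]{Kh}. For invariant sets, F\"oldes and Stacy~\cite{FS} prove stability when the normal growth rates of all stationary regimes are negative, and Bena\"im~\cite{Be} proves persistence when all are positive; see also~\cite{BS}. The work by Bedrossian, Blumenthal and Punshon-Smith~\cite{BBP} derives a stationary measure off $M$ from a positive normal exponent, assuming geometric ergodicity of the projective process. These criteria do not apply to $M$ when growth rates of both signs occur.

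In deterministic systems, the presence of both signs leads to riddled basins and to the loss of Lyapunov stability~\cite{AYYK,ABS}. Melbourne~\cite{Me} showed that a heteroclinic cycle with a positive transverse eigenvalue, smaller than the expanding one, can still attract most nearby points. Kifer~\cite{Ki} showed that noise of size $\delta$ removes a trajectory from a saddle with leading exponent $\chi$ in time about $\chi^{-1}\log(1/\delta)$. These two results are the closest precursors of the mechanism studied here.

Our aim is to decide stability in probability when both signs occur. The mechanism is as follows. A deviation $|y|=\delta$ creates noise of size $\delta^\kappa$ along $M$. This noise removes the solution from an unstable orbit in $M$ by the time $|y|$ has grown to about $\delta^{1-\kappa\lambda/\chi}$, and no choice of the initial point can compensate for noise that is yet to come. Such an orbit is thus harmless if $\kappa\lambda<\chi$. On the other hand, the noise cannot remove the solution from a regime that is already smoothly distributed along the unstable directions. Theorem~1 establishes the resulting obstructions to stability without hyperbolicity or irreducibility assumptions. Theorem~2 shows that, up to cases of equality, there are no others for a class of hyperbolic flows on $M$ with nondegenerate noise off $M$.

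Section~2 contains the definitions and the known facts that we use. The two theorems are proved in Section~3. They are applied to a top in Section~4 and to a chaotic attractor in Section~5.

\section{Partial stability and Lyapunov exponents}

Consider the It\^o system
\begin{equation}\label{sys}
dy=\sum_{j=0}^kF_j(y,z)\,dW_j,\qquad dz=\sum_{j=0}^kG_j(y,z)\,dW_j .
\end{equation}
Here $y\in\R^m$, $z$ belongs to $\R^p$ or to the torus $\mathbb T^p$, $dW_0=dt$, and $W_1,\dots,W_k$ are independent Wiener processes. The coefficients are $C^\infty$ and $F_j(0,z)=0$, so that $M=\{y=0\}$ is invariant. We fix an integer $\kappa\ge1$, the {\em coupling order}, such that locally uniformly in $z$
$$G_j(y,z)-G_j(0,z)=O(|y|^\kappa),\qquad j=0,\dots,k.$$
The value $\kappa=1$ is always admissible.

\begin{definition}
The set $M$ is stable in probability over a compact set $K$ if, for every $\rho>0$,
$$\PP\{|y(t)|\le\rho\ \text{for all }t\ge0\}\to1\quad\text{as }y(0)\to0,$$
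uniformly in $z(0)\in K$. Otherwise it is unstable. It is asymptotically stable in probability over $K$ if, in addition, $\PP\{\lim_{t\to\infty}y(t)=0\}\to1$ in the same sense.
\end{definition}

For $K=\mathbb T^p$ these are the notions of~\cite{ZV}. The motion on $M$ and its normal linearization are
$$d\zeta=\sum_jG_j(0,\zeta)\,dW_j,\qquad d\Phi_t=\sum_j\partial_yF_j(0,\zeta)\Phi_t\,dW_j,$$
with $\zeta(0)=z$ and $\Phi_0=I$. Let $\mu$ be an ergodic stationary measure of $\zeta$ with compact support. The multiplicative ergodic theorem gives the Lyapunov exponents $\chi_1\ge\dots\ge\chi_p$ of $\partial\zeta(t)/\partial z$, which we call tangential. We put
$$\lambda(\mu)=\lim_{t\to\infty}\tfrac1t\log\|\Phi_t\|\quad(\mu\otimes\PP\text{-a.s.}),\qquad\chi(\mu)=\max(\chi_1,0).$$
We say that the noise {\em vanishes on $M$} if $G_j(0,z)=0$ for $j\ge1$. Then $\zeta(t)=\varphi_t(z)$ is a deterministic flow.

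\begin{definition}
An ergodic invariant measure of $\varphi_t$ is a Sinai--Ruelle--Bowen (SRB) measure if its entropy equals the sum of its positive tangential exponents.
\end{definition}

The conditional measures of an SRB measure on unstable manifolds are absolutely continuous~\cite{LY}. We also use the following two facts.
\begin{itemize}
\item[(A)] On a hyperbolic basic set of a smooth flow, the entropy of an invariant measure is at most the mean logarithmic unstable Jacobian. Equality holds for exactly one measure if the set is an attractor, and for none otherwise~\cite{BR}. The entropy of a time-$T$ map is upper semicontinuous in the measure~\cite{Bo}.
\item[(B)] Let $a_t(z)$ be continuous on a compact invariant set, with $a_{t+s}\le a_t+a_s\circ\varphi_t$. If $\lim t^{-1}\int a_t\,d\mu<0$ for every ergodic $\mu$, then $\max a_t<0$ for all large $t$~\cite{Sc}.
\end{itemize}

The solutions used in the proofs stay in a small neighborhood of a compact subset of $M$. We may therefore cut off the coefficients and assume that they have compact support. Fix $T>0$ and write $y_n=y(nT)$, $z_n=z(nT)$. By the theory of stochastic flows~\cite[Chapter~4]{Ku},
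$$y_{n+1}=Y_n(y_n,z_n),\qquad z_{n+1}=Z_n(y_n,z_n),$$
where the maps $(Y_n,Z_n)$ are smooth, independent and identically distributed. The derivatives of orders $1,\dots,\kappa+1$ of the solution maps from time $nT$ to any $t\in[nT,(n+1)T]$ are bounded by a variable $\xi_n\ge1$ that depends only on the noise in this interval. The $\xi_n$ are identically distributed and have all moments.

Put $f_n(z)=Z_n(0,z)$ and $P_n(z)=\partial_yY_n(0,z)$. Gronwall's inequality gives $\E|Z_n(y,z)-f_n(z)|^2\le C|y|^{2\kappa}$, so the $y$-derivatives of $Z_n$ of orders $1,\dots,\kappa-1$ vanish at $y=0$. Also $Y_n(0,z)=0$. After multiplying $\xi_n$ by a constant, Taylor's formula gives
\begin{equation}\label{tay}
\begin{gathered}
|Z_n-f_n(z)|\le\xi_n|y|^\kappa,\\
\|\partial_yY_n-P_n(z)\|+\|\partial_zY_n\|+\|\partial_zZ_n-Df_n(z)\|\le\xi_n|y|.
\end{gathered}
\end{equation}

\section{Main results}

We begin with the conditions for instability. The noise here may be arbitrarily degenerate.

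\begin{theorem}\label{t1}
Let $\mu$ be an ergodic stationary measure on $M$ with compact support and $\lambda(\mu)>0$. Suppose that one of the following holds:
\begin{itemize}
\item[a)] $\kappa\lambda(\mu)>\chi(\mu)$;
\item[b)] $\mu$ is absolutely continuous with respect to Lebesgue measure;
\item[c)] the noise vanishes on $M$ and $\mu$ is an SRB measure.
\end{itemize}
Then $M$ is unstable in probability over every compact neighborhood of $\supp\mu$.
\end{theorem}

{\em Proof.} For each noise path we construct initial points whose solutions follow a $\mu$-typical motion until $y$ is large. We show that these points occupy a definite volume, so that one initial point works with definite probability. The argument combines the usual bootstrap for nonlinear instability (cf.~\cite[Section~5.1]{He}) with a nonuniform version of the volume lemma of~\cite{BR}.

Write $\lambda=\lambda(\mu)$. The time-$T$ shift of the stationary motion and its noise is ergodic for all but countably many $T$. We take such a $T$ as the unit of time.

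{\em Step 1: a disc of initial points.} Let $\theta>0$ differ from all $\chi_i$, and let $d$ be the number of $\chi_i$ exceeding $\theta$. The tangent vectors at $z$ with forward exponent less than $\theta$ form a space $S(z,\omega)$ of codimension $d$. We can choose $\theta<\kappa\lambda$ with the following property.
\begin{itemize}
\item[$(*)$] For every set $\mathcal B$ of full $\mu\otimes\PP$-measure there is an embedded $d$-dimensional $C^1$ disc $\Gamma$ such that
$$\{(z,\omega)\in\mathcal B:\ z\in\Gamma,\ T_z\Gamma\oplus S(z,\omega)=\R^p\}$$
has positive $\vol\otimes\PP$-measure.
\end{itemize}
Here $\vol$ is the volume on $\Gamma$. For $d=0$ the disc is a point of volume one, and $(*)$ is trivial. In case a) take $\theta\in(\chi(\mu),\kappa\lambda)$, so that $d=0$. In the other cases take $\theta$ below all positive $\chi_i$. In case b), almost every $d$-plane is almost surely transversal to $S$, and Fubini's theorem gives a disc in a translate of such a plane. In case c), take a suitable local unstable manifold.

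{\em Step 2: coordinates.} Pass to the two-sided extension of the stationary motion $\zeta_n$ and its noise. Fix a small $\eps>0$ with
$$6\eps<\min(\lambda,\theta),\qquad\kappa(\lambda-\eps)-\eps>\theta.$$
For small $\eps$, the Oseledets--Pesin reduction theorem~\cite[Theorem~S.2.10]{KH} gives tempered linear coordinates $y=(y^1,y^2)$ and $w=z-\zeta_n=(u,s)$, $u\in\R^d$, in which
$$P_n(\zeta_n)=\operatorname{diag}(P_n^1,P_n^2),\qquad Df_n(\zeta_n)=Q_n=\operatorname{diag}(Q_n^u,Q_n^s).$$
The singular values of $P^1_n$ lie in $[e^{\lambda-\eps},e^{\lambda+\eps}]$, and
$$\|P_n^2\|\le e^{\lambda-\eps},\qquad\|(Q_n^u)^{-1}\|\le e^{-\theta-4\eps},\qquad\|Q_n^s\|\le e^{\theta-4\eps}.$$
The $s$-space at time $0$ is $S$. In Steps 2--4 we write $P_n$ for $P_n(\zeta_n)$, and the norm of $y$ or $w$ is the maximum of the Euclidean norms of its blocks.

These norms can be taken to dominate the original ones. By the tempering lemma~\cite[Lemma~S.2.12]{KH}, they exceed them by at most a stationary factor $\ell^{(n)}\ge\xi_n$ with $e^{-\eps}\le\ell^{(n+1)}/\ell^{(n)}\le e^\eps$. By \eqref{tay} we may choose $\ell=\ell^{(n)}$ so that the $n$-th map has the form
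$$y\mapsto P_ny+a_n(y,w),\qquad w\mapsto Q_nw+b_n(y,w),$$
where
\begin{equation}\label{nl}
\begin{aligned}
|a_n|&\le\ell|y|(|y|+|w|),&\|\partial_ya_n\|&\le\ell(|y|+|w|),&\|\partial_wa_n\|&\le\ell|y|,\\
|b_n|&\le\ell(|y|^\kappa+|w|^2),&\|\partial_wb_n\|&\le\ell(|y|+|w|),&\|\partial_yb_n\|&\le\ell.
\end{aligned}
\end{equation}
By the ergodic theorem there is a constant $L$ such that almost surely the times with $\ell^{(n)}\le L$ have density at least $1/2$.

The coordinates depend on the past. We realize its conditional law as a measurable function of $(\zeta_0,\omega)$ and an independent auxiliary variable, which we then include in $\omega$. Apply $(*)$ to the set on which all the above properties hold with conditional probability one. By Fubini's theorem there is a fixed unit vector $v\in\R^m$ whose component $v^1$ is nonzero almost everywhere on the resulting set.

Now pass to a subset $\mathcal A$ of positive $\vol\otimes\PP$-measure on which $\ell^{(0)}$, $|v^2|/|v^1|$ and the slope of $T_{\zeta_0}\Gamma$ over the $u$-space are bounded. Multiply the norms of $y^1$ and $u$ by a large constant; this changes $\ell^{(n)}$ and $L$ by a constant factor. After shrinking $\mathcal A$, we have on $\mathcal A$ that $|v^2|\le|v^1|$ and that, within a fixed distance of $\zeta_0$, the disc $\Gamma$ is a graph $s=h_0(u)$ with $h_0(0)=0$ and $\|Dh_0\|\le1$.

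{\em Step 3: the terminal time.} Let $\rho>0$ be fixed below. The numbers $g_n=\delta|P_{n-1}\cdots P_0v|$ satisfy $e^{\lambda-\eps}\le g_{n+1}/g_n\le e^{\lambda+\eps}$. Let $N$ be the last $n$ with $g_n\le\rho$. On $\mathcal A$, $N$ is bounded for each small $\delta$ and tends uniformly to infinity as $\delta\to0$. Put
$$\mathcal A_\delta=\mathcal A\cap\{\ell^{(N)}\le L\}.$$
Each value of $N$ is taken on an interval of values of $\log(1/\delta)$ whose length lies in $[\lambda-\eps,\lambda+\eps]$. Hence each point of $\mathcal A$ belongs to $\mathcal A_\delta$ for a set of values of $\log(1/\delta)$ of lower density greater than $1/3$. By Fatou's lemma, along some sequence $\delta\to0$,
\begin{equation}\label{Ad}
(\vol\otimes\PP)(\mathcal A_\delta)\ge\tfrac13(\vol\otimes\PP)(\mathcal A).
\end{equation}

{\em Step 4: a volume estimate.} Let $(\zeta_0,\omega)\in\mathcal A_\delta$, $y_0\in\{0,\delta v\}$ and $\vartheta\in\{\theta,\theta-\eps\}$. Denote by $B(y_0,r,\vartheta)$ the set of $z\in\Gamma$ for which the solution from $(y_0,z)$ satisfies
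$$|w_n|\le r_n:=re^{-\vartheta(N-n)},\qquad0\le n\le N.$$
We claim that if $r$ and $\rho/r$ are small, then for all small $\delta$
\begin{equation}\label{vol}
C^{-1}\le r^{-d}\,\vol B(y_0,r,\vartheta)\prod_{n<N}|\det Q_n^u|\le C,
\end{equation}
with $C$ independent of $\delta,\zeta_0,\omega$. Moreover, if $y_0=\delta v$, all these solutions have $|y_N|\ge\frac12\rho e^{-\lambda-\eps}$.

Put $\ell_n=Le^{\eps(N-n)}\ge\ell^{(n)}$ and $\rho_n=\rho e^{-(\lambda-\eps)(N-n)}\ge g_n$. Then
$$\iota_n:=\ell_n^2(\rho_n+r_n)\le\iota e^{-3\eps(N-n)},\qquad\iota:=L^2(\rho+r).$$
If $|w_i|\le r_i$ and $|y_i|\le2\rho_i$ for $i<n$, then variation of constants and \eqref{nl} give
$$|y_n-P_{n-1}\cdots P_0y_0|\le4\rho_n\sum_{i<n}e^{2\eps(n-i)}\iota_i\le C\iota\rho_n.$$
For small $\iota$ this proves $|y_n|\le2\rho_n$ by induction. It also proves the lower bound for $|y_N|$, because $g_N\ge\rho e^{-\lambda-\eps}$.

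Next, consider the solutions from $\{y_0\}\times\Gamma$ with $|w_i|\le r_i$ for $i\le n$. We show by induction that their positions at time $n$ form a $C^1$ graph $(y,s)=(\eta_n(u),h_n(u))$ over the ball $|u|\le r_n$, with
$$|h_n|\le r_n,\qquad\|Dh_n\|\le1,\qquad\|D\eta_n\|\le C_0\ell_n\rho_n.$$
Here $C_0$ is chosen so that $e^{-\theta}(e^{\lambda+2\eps}C_0+2)\le e^{\lambda-2\eps}C_0$, which is possible since $\theta>4\eps$. The assertion holds for $n=0$. On the $n$-th graph, \eqref{nl} gives
$$|b_n|\le\big(L(2\rho)^\kappa/r+\iota\big)r_n,\qquad\|db_n/du\|\le(C_0+2)\iota_n.$$
Both coefficients are as small as we wish. Thus $u\mapsto Q^u_nu+b_n^u$ expands distances by at least $e^{\theta+3\eps}$. By the contraction principle it maps a subset of the ball diffeomorphically onto the ball of radius $r_{n+1}=e^\vartheta r_n$. The bounds on $h_{n+1}$ follow from $\|Q_n^s\|\le e^{\theta-4\eps}$. Finally,
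$$\|D\eta_{n+1}\|\le e^{-\theta}(e^{\lambda+2\eps}C_0+2)\ell_n\rho_n\le C_0\ell_{n+1}\rho_{n+1}.$$
This completes the induction. The Jacobian of $u_n\mapsto u_{n+1}$ is $(1+O(\iota_n))\det Q_n^u$, and $\sum\iota_n\le C\iota$. This proves \eqref{vol}.

{\em Step 5: covering.} Fix $r$ and $\rho$ so that Step 4 applies to both of the sets
$$B^1(\zeta_0)=B(\delta v,r,\theta),\qquad B^0(\zeta_0)=B(0,2Lr,\theta-\eps).$$
Fix $\delta$ and $\omega$. Choose points $\zeta^1,\zeta^2,\dots$ in the section $\mathcal A_\delta(\omega)$ successively, each with the least possible $N$ among the points outside the earlier sets $B^0(\zeta^i)$. Each $B^0(\zeta^i)$ contains a ball in $\Gamma$ about $\zeta^i$ whose radius depends only on $\delta$ and $\omega$. So the procedure stops, and these sets cover $\mathcal A_\delta(\omega)$.

The sets $B^1(\zeta^i)$ are disjoint. Indeed, suppose those with indices $i<j$ meet. Since $N_i\le N_j$, the original distance between $\zeta_n^i$ and $\zeta_n^j$ is at most $2re^{-\theta(N_i-n)}$ for $n\le N_i$. In the coordinates along $\zeta^i$ it is at most $2Lre^{-(\theta-\eps)(N_i-n)}$. Thus $\zeta^j\in B^0(\zeta^i)$, contrary to the construction. By \eqref{vol},
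$$\vol\bigcup_iB^1(\zeta^i)\ge c\sum_i\vol B^0(\zeta^i)\ge c\,\vol\mathcal A_\delta(\omega).$$

Up to time $N$, the solutions from $\{\delta v\}\times B^1(\zeta^i)$ stay within $2\iota$ of $\{0\}\times\supp\mu$, so the cutoff does not affect them. They reach the level $\rho'=\rho e^{-\lambda-\eps}/(2L)$ in the original norm. For small $\delta$, their initial points $z$ lie in any given neighborhood $K$ of $\supp\mu$. Integrating over $\omega$ and using \eqref{Ad}, we get
$$\int_{\Gamma\cap K}\PP\Big\{\sup_t|y(t;\delta v,z)|\ge\rho'\Big\}\,d\vol(z)\ge c'>0$$
along a sequence $\delta\to0$. Hence $M$ is unstable over $K$. $\square$

\medskip
We now give a class of systems for which these obstructions are the only ones, apart from cases of equality.

\begin{theorem}\label{t2}
Let $K$ be compact, and let system \eqref{sys} satisfy the following conditions:
\begin{itemize}
\item[1)] the noise vanishes on $M$, and $\varphi_t(K)\subset\operatorname{int}K$ for $t>0$;
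\item[2)] the chain recurrent set of $\varphi_t$ in $K$ is a finite disjoint union of hyperbolic basic sets, each of which is an equilibrium, is a periodic orbit, or has a one-dimensional unstable bundle;
\item[3)] there is $c>0$ such that, in a neighborhood of $\{0\}\times K$,
$$\sum_{j=1}^k\big(\langle F_j,v\rangle+\langle G_j,w\rangle\big)^2\ge c|y|^{2\kappa}|w|^2\quad\text{for all }v\in\R^m,\ w\in\R^p.$$
\end{itemize}
For an ergodic invariant measure $\mu$ on $K$, put
$$\lambda_*(\mu)=\begin{cases}\lambda(\mu)&\text{if $\mu$ is an SRB measure},\\ \lambda(\mu)-\chi(\mu)/\kappa&\text{otherwise}.\end{cases}$$
If $\lambda_*(\mu)<0$ for all $\mu$, then $M$ is asymptotically stable in probability over $K$. If $\lambda_*(\mu)>0$ for some $\mu$, then $M$ is unstable in probability over $K$.
\end{theorem}

Condition 2) covers Morse--Smale flows in any dimension, and all Axiom~A flows without cycles if $p\le3$. Condition 3) holds, for example, if a group of the Wiener processes acts on $z$ alone, with covariance at least $c|y|^{2\kappa}I$. The constant $c$ does not enter the criterion.

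\medskip
{\em Proof.} The second assertion follows from Theorem~\ref{t1}. Assume that all $\lambda_*(\mu)$ are negative. Then $\kappa\lambda(\mu)<\chi(\mu)$ for every ergodic $\mu$, and $\lambda(\mu)<0$ for every SRB measure. We shall use the noise to spread the initial point over a curve of length about $|y_0|^\kappa$. The bad part of the curve is then estimated by topological pressure, as in the large deviation bounds of~\cite{Yo}.

{\em Step 1: constants.} Call attracting equilibria and attracting periodic orbits {\em sinks}. On every other basic set $\Lambda$ we define an invariant splitting $E^+\oplus E^-$ and a rate $J_t$. On an equilibrium or periodic orbit, $E^+$ is the spectral subbundle with the top exponent $\chi$, and $J_t=e^{\chi t}$. On the remaining sets, $E^+$ is the unstable line and $J_t=\|D\varphi_t|_{E^+}\|$. In both cases $E^-$ is the complementary invariant bundle.

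The function $a_t(z)=\E\log\|\Phi_t(z)\|$ is continuous and subadditive, and $t^{-1}\int a_t\,d\mu\to\lambda(\mu)$. By (B), we can choose $T$ so large that, with $f=\varphi_T$ and $J=J_T$:
\begin{itemize}
\item $a_T<0$ on the sinks;
\item $\kappa a_T<\log J$, $J\ge4$ and $\|Df|_{E^-}\|\le J/2$ on the other basic sets;
\item each of the finitely many SRB measures is $f$-ergodic and has $\int a_T\,d\mu<0$.
\end{itemize}
Put $\pi_n(z)=\|P_n(z)\|+\alpha\xi_n$. Fix $\alpha>0$ so small that these inequalities remain true with $\psi=\E\log\pi_n$ in place of $a_T$. By \eqref{tay},
\begin{equation}\label{pi}
\|\partial_yY_n(y,z)\|\le\pi_n(z')\quad\text{if }|y|\le\alpha/2,\ |z-z'|\le\alpha/2.
\end{equation}

Write $\Pi(z)=\E\pi_n(z)^q$, so that $\log\Pi=q\psi+O(q^2)$ uniformly. For small $q\in(0,1)$ we have $\Pi<1$ on the sinks. We can also arrange, with some $\beta\in(0,1/3)$ and $\gamma>0$, that on every other basic set
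\begin{equation}\label{gap}
\Pi\le J^{q(1-3\beta)/\kappa},\qquad P_{\rm top}\big(f|_\Lambda,\log(\Pi/J)\big)<-4\gamma.
\end{equation}
Only the inequality for the pressure needs comment. By the variational principle~\cite[Chapter~9]{Wa}, the pressure is the supremum of $H(\nu)+\int\log\Pi\,d\nu$ over $f$-invariant $\nu$, where $H(\nu)=h_\nu(f)-\int\log J\,d\nu$. Averaging $\nu$ along the flow does not change $H$. By (A), $H$ is upper semicontinuous and nonpositive. It vanishes only if the average of $\nu$ is an SRB measure, and then $\nu$ equals that measure by $f$-ergodicity. Hence, for some $c_1,c_2>0$, we have $H\le-c_2$ on the compact set $\{\int\psi\,d\nu\ge-c_1\}$. The pressure is thus at most $\max(-c_2+O(q),\,-c_1q+O(q^2))$, which is negative for small $q$.

Finally, fix $\eps>0$ with $\eps<\min(\gamma,1/4)$ and $5\kappa\eps<\beta q$.

{\em Step 2: cones and words.} Let $\Lambda$ be a basic set other than a sink. There is a continuous norm on $E^+$ in which $Df$ multiplies lengths by factors in $[e^{-\eps}J,e^\eps J]$. On an equilibrium or periodic orbit take $\sum_{n\in\mathbb Z}e^{-\eps|n|}J^{-n}|Df^nw|$; otherwise take the Euclidean norm. Keep the Euclidean norm on $E^-$. For $c\in\Lambda$ put
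$$|w|_c=\max(|w^+|,|w^-|),\qquad\mathcal C_c=\{w:|w^-|\le|w^+|\}.$$
By uniform continuity there is $r'>0$ with the following property. If $c,c'\in\Lambda$, $|f(c)-c'|\le r'$ and $\|A-Df(c)\|\le r'$, then
\begin{equation}\label{cone}
\begin{gathered}
|Aw|_{c'}\le e^{2\eps}J(c)|w|_c\quad\text{for all }w,\\
Aw\in\mathcal C_{c'}\ \text{ and }\ |Aw|_{c'}\ge e^{-2\eps}J(c)|w|_c\quad\text{for }w\in\mathcal C_c.
\end{gathered}
\end{equation}
Fix a small $r\le\alpha/2$ with $r(1+\operatorname{Lip}f+\operatorname{Lip}Df)\le r'/2$.

A {\em word} is a finite sequence $c_0,\dots,c_{n-1}$ in $\Lambda$. A sequence $z_i$ {\em follows} it if $|z_i-c_i|\le r$ for $i<n$. By \eqref{gap} and the definition of pressure, there are $l\ge1$ and a finite $(l,r/2)$-spanning set $\mathcal E\subset\Lambda$ with
$$\sum_{c\in\mathcal E}\prod_{i<l}(\Pi/J)(f^ic)\le e^{-4\gamma l}.$$
Let $\mathcal W_n$ consist of the initial pieces of length $n$ of concatenations of blocks $(c,fc,\dots,f^{l-1}c)$, $c\in\mathcal E$. Then
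\begin{equation}\label{words}
\sum_{\mathcal W_n}\prod_{i<n}(\Pi/J)(c_i)\le Ce^{-4\gamma n}.
\end{equation}
Choose $\eta>0$ and an open neighborhood $U$ of $\Lambda$, within distance $r/4$ of it, so small that every $\eta$-pseudo-orbit of $f$ starting in $U$ stays within $r/2$ of an orbit in $\Lambda$ for $l$ steps. Then every $\eta$-pseudo-orbit of length $n$ in $U$ follows a word of $\mathcal W_n$. For a sink, let $U$ be an open neighborhood within distance $\alpha/2$ of it. We take all these neighborhoods disjoint, contained in $K$, and so small that an $\eta$-pseudo-orbit cannot pass directly from one to another.

{\em Step 3: the local assertion.} Let $\tau=\inf\{n:z_n\notin U\}\le\infty$. We shall prove that
\begin{equation}\label{loc}
\sum_{n\le\tau}\xi_n|y_n|\to0\quad\text{in probability as }\delta=|y_0|\to0,
\end{equation}
uniformly in $z_0\in U$ and in the direction of $y_0$.

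For a sink, let $c_n$ be a point of it nearest to $z_n$, and put $\hat y_n=\delta\prod_{i<n}\pi_i(c_i)$. Since $\max\Pi<1$, we have $\E(\sum\xi_n\hat y_n)^q\le C\delta^q$. If this sum is at most $\alpha/2$, then \eqref{pi} gives $|y_n|\le\hat y_n$ for $n\le\tau$. This proves \eqref{loc} for sinks. The other basic sets are treated in Steps 4--6.

{\em Step 4: spreading the initial point.} Add a constant drift $b$, with $|b|\le C\delta^\kappa$, to the $z$-equation during a short fixed time $t_0\le T$. By condition 3) and duality, for $y\ne0$ there is a measurable $h(y,z)\in\R^k$ with
$$\sum_{j\ge1}F_jh_j=0,\qquad\sum_{j\ge1}G_jh_j=b,\qquad|h|\le C|b|\,|y|^{-\kappa}.$$
Since $|F_j|\le C|y|$, It\^o's formula gives $\E|y(t)|^{-2\kappa}\le C\delta^{-2\kappa}$ for $t\le t_0$. Let $\nu$ and $\nu_b$ be the laws of $(y_1,z_1)$ without and with the drift, the drift being switched off on exit from the neighborhood in 3). By Girsanov's theorem and localization, the relative entropy of $\nu$ with respect to $\nu_b$ is at most $\frac12\E\int|h|^2dt\le C$. Therefore
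\begin{equation}\label{ent}
\nu(B)\le\frac{C+\log2}{\log(1/\nu_b(B))}
\end{equation}
for all events $B$, and this remains true after adjoining the independent later noise. The probability that the drift is switched off tends to zero uniformly, so we may ignore the switching below.

Let $Y^b,Z^b$ be the time-$T$ maps with the drift. They are smooth in $(y,z,b)$, with moment bounds as in Section~2, and $Y^b(0,z)=0$. At $y=0$, $b=0$, the matrix $D=\partial_bZ^b$ is deterministic. It is uniformly invertible if $t_0$ is small. Let $\zeta_0$ be the image under $f$ of the initial value of $z$, let $c_0\in\Lambda$ be nearest to $\zeta_0$, and let $v\in E^+(c_0)$ be a unit vector. Take
$$b=a\delta^\kappa D^{-1}v,\qquad a\in[0,1].$$

From now on we count $n$ and $\tau$ from the end of this first step, which contributes only a negligible term to \eqref{loc}. Let $\Delta$ denote the difference between the values for two parameters $a,a'$. Outside an event whose probability tends to zero uniformly as $R\to\infty$, Taylor's formula gives, for all $a,a'$,
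\begin{equation}\label{curve}
\begin{aligned}
|y_0(a)|&\le R\delta,&|\Delta y_0|&\le R\delta^{\kappa+1}|\Delta a|,\\
|z_0(a)-\zeta_0|&\le R\delta^\kappa,\qquad&|\Delta z_0-\delta^\kappa v\,\Delta a|&\le R\delta^{\kappa+1}|\Delta a|.
\end{aligned}
\end{equation}
Outside another such event, $\xi_n\le R(n+1)$ for all $n$. By \eqref{ent}, it suffices to prove \eqref{loc} with respect to the measure $da\otimes\PP$. We first let $\delta\to0$ and then $R\to\infty$.

To each word we attach the numbers $\hat y_n=R\delta\prod_{i<n}\pi_i(c_i)$. By \eqref{pi}, a solution that follows $c_0,\dots,c_{n-1}$ satisfies $|y_n|\le\hat y_n$, provided $\hat y_i\le\alpha/2$ for $i<n$.

{\em Step 5: the curve is still short.} Put $\zeta_n=f^n\zeta_0$, let $c_n\in\Lambda$ be nearest to $\zeta_n$, and write $I_n=\prod_{i<n}J(c_i)$. Let $n_1$ be the first $n$ for which
$$\dist(\zeta_n,\Lambda)>r/2\qquad\text{or}\qquad\delta^\kappa e^{2\eps n}I_n\ge\delta^\eps.$$
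This time is deterministic, and $n_1\le1+\kappa\log(1/\delta)$. By \eqref{gap}, the sequence $\big(I_n^{-(1-3\beta)/\kappa}\prod_{i<n}\pi_i(c_i)\big)^q$ is a supermartingale. So, outside an event of probability at most $R^{-q}$,
\begin{equation}\label{short}
\hat y_n\le R^2\delta I_n^{(1-3\beta)/\kappa}\le R^2\delta^{3\beta},\qquad n\le n_1.
\end{equation}
Here we used $I_n\le\delta^{-\kappa}$, valid for small $\delta$. Let $\mathcal G$ be the event on which \eqref{curve}, \eqref{short} and the bounds on $\xi_n$ hold. We work on $\mathcal G$.

As long as $|z_i-\zeta_i|<r/4$ for $i\le n<n_1$, formulas \eqref{tay} and \eqref{cone} give
$$|z_{n+1}-\zeta_{n+1}|_{c_{n+1}}\le e^{2\eps}J(c_n)|z_n-\zeta_n|_{c_n}+C_R(n+1)\delta^\kappa I_n^{1-3\beta}.$$
The series $\sum(n+1)I_n^{-3\beta}$ is bounded, since $I_n\ge4^n$. By induction,
$$|z_n-\zeta_n|\le C_R\delta^\kappa e^{2\eps n}I_n\le C_R'\delta^\eps<r/4,\qquad n\le n_1.$$
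Thus all solutions from the curve follow $c_0,\dots,c_{n_1-1}$, and the terms with $n\le n_1$ contribute at most $C_R(n_1+1)^2\delta^{3\beta}$ to \eqref{loc}. If $\dist(\zeta_{n_1},\Lambda)>r/2$, then $\tau\le n_1$ and we are done. Otherwise the bound on $n_1$ gives
\begin{equation}\label{len}
\delta^\kappa e^{-2\eps n_1}I_{n_1}\ge C^{-1}\delta^{5\kappa\eps}.
\end{equation}

{\em Step 6: the curve is long.} Consider the words of length $n>n_1$ formed by $c_0,\dots,c_{n_1-1}$ and a word of $\mathcal W_{n-n_1}$. Put $t_i=\delta^\beta e^{-\gamma(i-n_1)}$. Call such a word {\em critical} if $\hat y_i\le t_i$ for $n_1\le i<n$, but $\hat y_n>t_n$. On $\mathcal G$, the sum $\sum_{i\ge n_1}\xi_it_i$ tends to zero uniformly.

Suppose that a solution follows no critical word. Then $|y_n|\le t_n$ for $n_1\le n\le\tau$. Indeed, this holds for $n=n_1$ by \eqref{short}. If it holds before time $n\le\tau$, then $z_{n_1},\dots,z_{n-1}$ is an $\eta$-pseudo-orbit in $U$. So the solution follows one of our words of length $n$. No initial piece of that word is critical, and therefore $|y_n|\le\hat y_n\le t_n$. It remains to show that critical words are rarely followed.

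Let the solutions with parameters $a,a'$ follow the same critical word of length $n$. We claim that, for a large constant $C_1$ and all $i<n$,
\begin{equation}\label{two}
\Delta z_i\in\mathcal C_{c_i},\qquad|\Delta y_i|\le C_1\hat y_i|\Delta z_i|_{c_i}.
\end{equation}
For $i=0$ this follows from \eqref{curve}. Assume it for some $i\le n-2$. By \eqref{tay} and \eqref{two}, we can write $\Delta z_{i+1}=A\Delta z_i$, where both $\|A-Df(c_i)\|$ and $|f(c_i)-c_{i+1}|$ are at most $r'/2+C\xi_i\hat y_i$. For small $\delta$ this is at most $r'$. So \eqref{cone} gives $\Delta z_{i+1}\in\mathcal C_{c_{i+1}}$ and
$$|\Delta z_{i+1}|_{c_{i+1}}\ge e^{-2\eps}J(c_i)|\Delta z_i|_{c_i}\ge2|\Delta z_i|_{c_i}.$$
By \eqref{tay}, \eqref{pi} and $\xi_i\le\pi_i/\alpha$,
$$|\Delta y_{i+1}|\le\pi_i(c_i)|\Delta y_i|+\xi_i\hat y_i|\Delta z_i|\le(C_1+C_2/\alpha)\,\hat y_{i+1}|\Delta z_i|_{c_i},$$
where $C_2$ only compares the norms. This proves \eqref{two} if $C_1\ge C_2/\alpha$.

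Since $|\Delta z_{n-1}|\le2r$, the expansion just proved and \eqref{len} show that the parameters following this word form a set of measure at most
$$C\delta^{-5\kappa\eps}\prod_{n_1\le i<n}\frac{e^{2\eps}}{J(c_i)}.$$
On the other hand, by \eqref{short}, a given word can be critical on $\mathcal G$ only if
$$\prod_{n_1\le i<n}\pi_i(c_i)>R^{-2}\delta^{-2\beta}e^{-\gamma(n-n_1)}.$$
The word is deterministic, so the factors are independent. By Markov's inequality, this event has probability at most
$$R^{2q}\delta^{2\beta q}e^{\gamma(n-n_1)}\prod_{n_1\le i<n}\Pi(c_i).$$
Multiply the two bounds and sum using \eqref{words}. The pairs $(a,\omega)$ with $\omega\in\mathcal G$ that follow a critical word have measure at most
$$C_R\,\delta^{2\beta q-5\kappa\eps}\sum_{j\ge1}e^{(2\eps-3\gamma)j}\le C_R'\,\delta^{\beta q}.$$
This proves \eqref{loc}.

{\em Step 7: passage between basic sets.} After decreasing $\eta$, there is $n_0$ such that every $\eta$-pseudo-orbit of $f$ starting in $K$ stays in $K$ and has at most $n_0$ terms outside the neighborhoods $U$. The first property follows from 1). If the second failed, arbitrarily accurate pseudo-orbits would contain two arbitrarily close terms outside these neighborhoods. A limit of such terms would be chain recurrent, which is impossible.

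Divide the original trajectory into stages. A stage that starts in one of the sets $U$ lasts until the exit from it, and any other stage lasts one step. Stop if $z_n$ leaves $K$. By \eqref{loc} and the strong Markov property, the sum of $\xi_n|y_n|$ over the first $2n_0+2$ stages tends to zero in probability as $y(0)\to0$, uniformly over $K$. When this sum is less than $\min(\eta,1)$, the points $z_n$ of these stages form an $\eta$-pseudo-orbit. Then one of these stages must be infinite. Consequently
$$\sum_{n=0}^\infty\xi_n|y_n|\to0\quad\text{in probability, uniformly over }K.$$
For $t\in[nT,(n+1)T]$, the solution is within $\xi_n|y_n|$ of $(0,\varphi_{t-nT}(z_n))$. So, when the series is small, the solution is not affected by the cutoff, $\sup_t|y(t)|$ is small, and $y(t)\to0$. $\square$

\medskip
If some $\lambda(\mu)$ is positive, this stability cannot be shown by a Lyapunov function comparable to a power $|y|^q$. Such a function would bound the $q$-th moment of the stopped solution by $C|y(0)|^q$. Letting $y(0)\to0$ would then give $\sup_t\E\|\Phi_t\|^q<\infty$ by Fatou's lemma, and hence $\lambda(\mu)\le0$.

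\section{Single-axis stabilization of a top by a noisy spin torque}

Consider a symmetric heavy top with moments of inertia $A_1=A_2$ and $A_3=bA_1$. Let $\omega_i$ and $\nu_i$ be the components of the angular velocity and of the upward unit vector in the body frame, with $\nu_3=(1-\nu_1^2-\nu_2^2)^{1/2}$. As in~\cite{ZV}, the variables to be stabilized are $y=(\omega_1,\omega_2,\nu_1,\nu_2)^T$, and we put $z=\omega_3$. The equations are
$$
\begin{aligned}
d\omega_1&=\big((1-b)\omega_2\omega_3+g\nu_2+u_1\big)dt,&d\nu_1&=(\omega_3\nu_2-\omega_2\nu_3)dt,\\
d\omega_2&=\big((b-1)\omega_1\omega_3-g\nu_1+u_2\big)dt,&d\nu_2&=(\omega_1\nu_3-\omega_3\nu_1)dt,\\
d\omega_3&=u_3\,dt+\sigma G(y)\,dW.
\end{aligned}
$$
Here $g>0$ measures the overturning moment. We take either $G(y)=y^T$ with a four-dimensional $W$, so that $\kappa=1$, or $G(y)=|y|^2$ with a scalar $W$, so that $\kappa=2$. The feedback is
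$$u_i=-h\Big(\omega_i-\frac b2\,\omega_3\nu_i\Big)\ \ (i=1,2),\qquad u_3=\chi_0\,\omega_3\Big(1-\frac{\omega_3^2}{\Omega^2}\Big),$$
with $h,\chi_0,\Omega>0$. It spins the top up to the rate $\Omega$ in either direction.

On $K=[-2\Omega,2\Omega]$, the flow on $M$ has the sinks $\pm\Omega$ and the source $0$, whose exponent is $\chi_0$. For $\sigma\ne0$ the conditions of Theorem~\ref{t2} hold. In the complex variables $\omega_1+i\omega_2$ and $\nu_1+i\nu_2$, the normal linearization at an equilibrium $z$ has the matrix
$$\begin{pmatrix}-h-i(1-b)z&\ hbz/2-ig\\ i&-iz\end{pmatrix}.$$
The largest real part of its eigenvalues is
$$\lambda(z)=\tfrac12\Big(\operatorname{Re}\sqrt{h^2+4g-b^2z^2}-h\Big).$$
Thus $\lambda(0)>0$. We assume the classical condition $b^2\Omega^2>4g$ for a sleeping top, which is equivalent to $\lambda(\pm\Omega)<0$.

For $\sigma=0$ every $\kappa$ is admissible, and $M$ is unstable for all values of the gains by Theorem~\ref{t1}: a top released without spin falls. For every $\sigma\ne0$, Theorem~\ref{t2} shows that $M$ is asymptotically stable in probability over $K$ if
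$$\chi_0>\frac\kappa2\Big(\sqrt{h^2+4g}-h\Big),$$
and unstable if the opposite strict inequality holds. The stability includes initial states without spin, and the threshold does not depend on $\sigma$.

\section{Stabilization of a set carrying a chaotic attractor}

Let a field $G_0(z)$ generate a flow that satisfies conditions 1) and 2) of Theorem~\ref{t2} and has an attractor $\Lambda$ other than a sink. Consider
$$dy=A(z)y\,dt,\qquad dz=G_0(z)\,dt+\sigma y\,dW,$$
where $y$ is scalar and $W$ is $p$-dimensional. Here $\lambda(\mu)=\int A\,d\mu$.

Take a periodic orbit in $\Lambda$; it has measure zero for every SRB measure. Let $A$ be smooth, with $|A|\le a$, $A=a$ on the orbit, and $A=-a$ outside a thin neighborhood of it. Then $\lambda(\mu)<0$ for all SRB measures. By hyperbolicity, $\chi(\mu)$ is bounded below by a positive constant over all other ergodic measures, and we choose $a>0$ below this constant.

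For $\sigma=0$ the periodic orbit makes $M$ unstable. This is the situation associated with locally riddled basins in~\cite{ABS}. For every $\sigma\ne0$, Theorem~\ref{t2} with $\kappa=1$ shows that $M$ is asymptotically stable in probability over $K$. This includes initial points lying exactly over the unstable orbit. The motion on $M$ and the normal linearization are the same in both cases.

\section{Conclusions}

We have shown that the normal linearization alone does not determine partial stability in probability. The answer also involves the expansion inside the invariant set and the order at which the stabilized variables act on the others. The instability conditions of Theorem~\ref{t1} apply to compactly supported ergodic measures of any smooth It\^o system. Under the assumptions of Theorem~\ref{t2}, they are sharp up to cases of equality.

The cases of equality remain open. So does a matching stability theorem when the noise does not vanish on $M$, or when a chaotic basic set has several unstable directions. The proof of Theorem~\ref{t1} uses conditions a)--c) only through property $(*)$. This suggests that the measures satisfying $(*)$ are the ones that matter in those cases.

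\begin{thebibliography}{99}
\bibitem{AYYK} J.C. Alexander, J.A. Yorke, Z. You, I. Kan. Riddled basins. {\em Internat. J. Bifur. Chaos} 2 (1992), 795--813.
\bibitem{ABS} P. Ashwin, J. Buescu, I. Stewart. From attractor to chaotic saddle: a tale of transverse instability. {\em Nonlinearity} 9 (1996), 703--737.
\bibitem{BBP} J. Bedrossian, A. Blumenthal, S. Punshon-Smith. Non-uniqueness of stationary measures for stochastic systems with almost surely invariant manifolds. arXiv:2505.22903.
\bibitem{Be} M. Bena\"im. Stochastic persistence. arXiv:1806.08450.
\bibitem{BS} M. Bena\"im, E. Strickler. Random switching between vector fields having a common zero. arXiv:1702.03089.
\bibitem{Bo} R. Bowen. Entropy-expansive maps. {\em Trans. Amer. Math. Soc.} 164 (1972), 323--331.
\bibitem{BR} R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. {\em Invent. Math.} 29 (1975), 181--202.
\bibitem{FS} J. F\"oldes, D. Stacy. Stochastic extinction, an average Lyapunov function approach. arXiv:2407.19606.
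\bibitem{He} D. Henry. {\em Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.
\bibitem{KH} A. Katok, B. Hasselblatt. {\em Introduction to the Modern Theory of Dynamical Systems}, with a supplement by A. Katok and L. Mendoza. Cambridge University Press, 1995.
\bibitem{Kh} R. Khasminskii. {\em Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.
\bibitem{Ki} Yu. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. {\em Israel J. Math.} 40 (1981), 74--96.
\bibitem{Ku} H. Kunita. {\em Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LY} F. Ledrappier, L.-S. Young. The metric entropy of diffeomorphisms, I. {\em Ann. of Math.} 122 (1985), 509--539.
\bibitem{Me} I. Melbourne. An example of a non-asymptotically stable attractor. {\em Nonlinearity} 4 (1991), 835--844.
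\bibitem{RO} V.V. Rumyantsev, A.S. Oziraner. {\em Stability and Stabilization of Motion with Respect to a Part of the Variables}. Nauka, 1987 (in Russian).
\bibitem{Sc} S.J. Schreiber. On growth rates of subadditive functions for semiflows. {\em J. Differential Equations} 148 (1998), 334--350.
\bibitem{Vo} V.I. Vorotnikov. {\em Partial Stability and Control}. Birkh\"auser, 1998.
\bibitem{Wa} P. Walters. {\em An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{Yo} L.-S. Young. Large deviations in dynamical systems. {\em Trans. Amer. Math. Soc.} 318 (1990), 525--543.
\bibitem{ZV} A. Zuyev, I. Vasylieva. Partial stabilization of stochastic systems with application to rotating rigid bodies. arXiv:1907.05704.
\bibitem{ZV2} A. Zuyev, I. Vasylieva. Control design for partial stabilization of nonlinear mechanical systems with random disturbances. arXiv:2006.00611.
\end{thebibliography}

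\end{document}
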